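# A Short Proof of the Equivalence of Relational and Batch Neural Gas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relational neural gas (NG) trains a topographic map from a matrix of pairwise dissimilarities. It rests on a theorem of Hammer and Hasenfuss: whenever the matrix is induced by vectors in a space with a symmetric bilinear form, definite or not, the method reproduces batch NG on these vectors in every epoch. We prove this theorem by averaging the law of cosines once. The classical identity obtained in this way contains a free point. Taking a data point for it gives the equivalence, and taking a prototype gives the duality of the cost functions. Neither derivatives nor eigenvalues are required.

**Keywords:** Neural gas, relational clustering, dissimilarity data, pseudo-Euclidean space, dual cost function

## 1 Introduction

The self-organizing map (SOM) [9] and neural gas (NG) [12] summarize data by prototypes, which batch training places at weighted means of the data. For objects such as sequences or graphs, often only dissimilarities are known, and means cannot be formed. Median variants [2, 10] therefore select the prototypes among the objects. Relational variants, which go back to Hathaway, Davenport, and Bezdek [7, 8], store the coefficients of each mean instead.

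Hammer and Hasenfuss [6] developed the relational approach for NG. Their central result [6, Theorem 2] says that relational NG and batch NG perform the same steps. They complement it by a pseudo-Euclidean embedding [5] of general dissimilarities and by a comparison of the NG cost function with its dual.

The equivalence depends on a formula for the distance between a point and a weighted mean. This formula is classical, and it is associated with Huygens, Leibniz, and Lagrange [1, 3, 11]. We know of three derivations:

- In [6], matrix expressions are expanded into inner products and combined so that the unwanted terms cancel. Rossi [13] gives a similar computation for kernels.
- The mechanical derivation proves the parallel axis identity and then averages it again [11].
- The shortest one, given for k-means by Szalkai, first proves an identity for coefficient vectors with sum zero [15]. It then inserts the difference of two coefficient vectors and expands a second time [16]; see also [1].

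Here we measure all vectors from the point whose distance is wanted. Their inner products are then given by the law of cosines, a device familiar from Schoenberg [14], and the formula results from one expansion with no intermediate identity. We claim no novelty for the formula or the device. The contribution is the shortened route to the results of [6] in their full generality.

Section 2 fixes the notation for batch NG. Section 3 opens with the complete proof of the equivalence (Theorems 1 and 2). Its remaining parts, on which that proof does not depend, treat the dual cost function and the existence of an embedding. Section 4 compares the arguments.

## 2 Neural Gas

Let $X$ be a finite dimensional real vector space with a symmetric bilinear form $\langle\cdot,\cdot\rangle$, which may be indefinite or degenerate. We write

$$d(a,b)=\langle a-b,\,a-b\rangle .$$

For data $x^1,\dots,x^m\in X$ and prototypes $w=(w^1,\dots,w^k)\in X^k$, the *rank* of prototype $i$ for data point $j$ is

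$$k_{ij}(w)=|\{\,l \mid d(x^j,w^l)<d(x^j,w^i)\,\}| .$$

With $h_\lambda(t)=\exp(-t/\lambda)$ and $\lambda>0$, the NG cost function is

$$E_{\mathrm{NG}}(w)=\frac12\sum_{ij}h_\lambda(k_{ij}(w))\,d(x^j,w^i).$$

Batch NG [2] alternates between ranks and weighted means. One pass through its loop is an *epoch*.

**Algorithm 1: Batch NG**

> **input** data $x^1,\dots,x^m$ and initial prototypes $w^1,\dots,w^k$
>
> **repeat**
>
> 1. $k_{ij}:=k_{ij}(w)$
> 2. $w^i:=\sum_j h_\lambda(k_{ij})\,x^j\big/\sum_l h_\lambda(k_{il})$

## 3 Dissimilarity Data

Now let $D=(d_{jl})$ be a real symmetric $m\times m$ matrix with zero diagonal. An *embedding* of $D$ consists of a space $X$ as above and points $x^j\in X$ with $d(x^j,x^l)=d_{jl}$ for all $j,l$. We first work in an arbitrary embedding, and we show afterwards that one always exists.

### 3.1 Embedded Data

#### Relational Clustering Algorithm

The only geometric fact we need is the following.

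**Theorem 1** *Let $\alpha\in\mathbb R^m$ satisfy $\sum_l\alpha_l=1$, and let $c=\sum_l\alpha_lx^l$. Then, for every $y\in X$,*

$$d(y,c)=\sum_l\alpha_l\,d(y,x^l)-\frac12\,\alpha^tD\alpha . \tag{1}$$

**Proof:** Put $u^l=x^l-y$, so that $c-y=\sum_l\alpha_lu^l$. Bilinearity gives the law of cosines

$$d_{ln}=\langle u^l-u^n,u^l-u^n\rangle=d(y,x^l)+d(y,x^n)-2\langle u^l,u^n\rangle .$$

Therefore

$$d(y,c)=\sum_{l,n}\alpha_l\alpha_n\langle u^l,u^n\rangle=\sum_{l,n}\alpha_l\alpha_n\,\frac{d(y,x^l)+d(y,x^n)-d_{ln}}{2},$$

which is (1) because the coefficients sum to one. □

Relational NG stores one coefficient vector $\alpha_i=(\alpha_{i1},\dots,\alpha_{im})^t$ per prototype, and it reads nothing but $D$.

**Algorithm 2: Relational NG**

> **input** the matrix $D$ and initial coefficients with $\sum_j\alpha_{ij}=1$
>
> **repeat**
>
> 1. $\mathrm{dist}_{ij}:=[D\alpha_i]_j-\frac12\alpha_i^tD\alpha_i$
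> 2. $k_{ij}:=|\{\,l\mid \mathrm{dist}_{lj}<\mathrm{dist}_{ij}\,\}|$
> 3. $\alpha_{ij}:=h_\lambda(k_{ij})\big/\sum_l h_\lambda(k_{il})$

**Theorem 2** ([6, Theorem 2]) *Consider any embedding of $D$. If $w^i=\sum_j\alpha_{ij}x^j$ holds for all $i$ when Algorithms 1 and 2 start, then both compute the same ranks in every epoch, and this relation holds after every epoch.*

**Proof:** Suppose the relation holds before an epoch, with $\sum_j\alpha_{ij}=1$. Setting $y=x^j$ and $\alpha=\alpha_i$ in (1) gives $d(x^j,w^i)=\mathrm{dist}_{ij}$, so the ranks agree. The new $\alpha_{ij}$ are thus exactly the weights with which Algorithm 1 forms the new $w^i$, and they sum to one. The claim follows by induction. □

This completes the proof of the main result. It allows ties, negative dissimilarities, negative initial coefficients, and any annealing schedule for $\lambda$ shared by the two algorithms.

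#### Dual Cost Function

The same identity relates the cost functions. For the Euclidean SOM, Rossi [13] uses the König–Huygens identity in a similar way.

Given a table $\kappa=(\kappa_{ij})$ of ranks, put

$$H_i=\sum_jh_\lambda(\kappa_{ij}),\qquad c^i=\frac1{H_i}\sum_jh_\lambda(\kappa_{ij})\,x^j .$$

The cost with prescribed ranks and the dual cost of [6] are

$$E(w,\kappa)=\frac12\sum_{ij}h_\lambda(\kappa_{ij})\,d(x^j,w^i),\qquad
E^\vee_{\mathrm{NG}}(\kappa)=\sum_i\frac1{4H_i}\sum_{j,l}h_\lambda(\kappa_{ij})h_\lambda(\kappa_{il})\,d_{jl}.$$

The next statement contains [6, Theorems 3 and 4].

**Theorem 3** *For all $w$ and $\kappa$,*

$$E(w,\kappa)=E^\vee_{\mathrm{NG}}(\kappa)+\frac12\sum_iH_i\,d(w^i,c^i). \tag{2}$$

*In particular, $E_{\mathrm{NG}}(w)=E^\vee_{\mathrm{NG}}(\kappa)$ if $w$ and $\kappa$ are the prototypes and ranks of a fixed point of relational NG.*

**Proof:** In (1), take $y=w^i$ and $\alpha_l=h_\lambda(\kappa_{il})/H_i$. Multiplying by $H_i/2$ and summing over $i$ gives (2). At a fixed point we have $w^i=c^i$, and $\kappa_{ij}=k_{ij}(w)$ by Theorem 2. □

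Let $P$ be the set of tables in which $(\kappa_{1j},\dots,\kappa_{kj})$ is a permutation of $0,\dots,k-1$ for every $j$. According to [6, Theorem 6], $\inf E_{\mathrm{NG}}\le\min_P E^\vee_{\mathrm{NG}}$, with equality for positive definite forms. We can determine the infimum in all cases. The exchange step below is the one used in [6]. We also treat ties, for which the ranks $k_{ij}(w)$ do not belong to $P$.

**Theorem 4** *If the form is positive semidefinite, then*

$$\inf_wE_{\mathrm{NG}}(w)=\min_{\kappa\in P}E^\vee_{\mathrm{NG}}(\kappa).$$

*Otherwise the infimum is $-\infty$.*

**Proof:** If $\langle v,v\rangle<0$ for some $v$, place all prototypes at $sv$. All ranks vanish, so $E_{\mathrm{NG}}$ is a quadratic polynomial in $s$ with leading coefficient $km\langle v,v\rangle/2<0$. It is therefore unbounded below.

Now let the form be positive semidefinite and nonzero, the zero form being trivial. Put $F(w)=\min_{\kappa\in P}E(w,\kappa)$. The last term of (2) is nonnegative and vanishes for $w^i=c^i$. Hence the continuous function $F$ attains its minimum, which equals $\min_PE^\vee_{\mathrm{NG}}$.

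Let $\kappa\in P$ attain $F(w)$. If $d(x^j,w^l)<d(x^j,w^i)$, then $\kappa_{lj}<\kappa_{ij}$, since otherwise exchanging these two entries would lower $E$ by

$$\tfrac12\big(h_\lambda(\kappa_{ij})-h_\lambda(\kappa_{lj})\big)\big(d(x^j,w^i)-d(x^j,w^l)\big)>0 .$$

Thus $k_{ij}(w)\le\kappa_{ij}$, with equality if there are no ties. Since $d\ge0$ and $h_\lambda$ decreases, we obtain $E_{\mathrm{NG}}(w)\ge F(w)$, again with equality if there are no ties.

Finally, take a minimizer $w$ of $F$ and a vector $v$ with $\langle v,v\rangle>0$, and move each $w^i$ to $w^i+i\,s\,v$. The distances of prototypes $i\ne l$ to a data point differ by a quadratic polynomial in $s$ with leading coefficient $(i^2-l^2)\langle v,v\rangle\neq0$. So ties occur for only finitely many $s$. As $s\to0$ through the other values, $E_{\mathrm{NG}}=F$ tends to $\min F$. □

#### Out of Sample Extensions

For a new data point $y$, equation (1) is already the extension formula [6, Theorem 9]. It also yields the formula for two prototypes [6, Theorem 1]. Indeed, let $c'=\sum_l\alpha'_lx^l$ with $\sum_l\alpha'_l=1$. Applying (1) twice gives

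$$d(c',c)=\sum_l\alpha_l\,d(x^l,c')-\tfrac12\alpha^tD\alpha=\alpha^tD\alpha'-\tfrac12(\alpha')^tD\alpha'-\tfrac12\alpha^tD\alpha .$$

### 3.2 General Dissimilarities

To apply Theorem 2 to every $D$, we need an embedding. In [6] it is obtained by double centering and an eigendecomposition. Deng et al. [4, Proposition 9] use the unit vectors with a form computed from $D$. One can simply take the form $-D/2$, which Szalkai [15] uses to define generalized centroid distances.

**Theorem 5** *Every real symmetric matrix $D$ with zero diagonal has an embedding.*

**Proof:** Take $X=\mathbb R^m$ with $\langle a,b\rangle=-\frac12a^tDb$, and let $x^j$ be the $j$th unit vector. Then $d(x^j,x^l)=-\frac12(d_{jj}-2d_{jl}+d_{ll})=d_{jl}$. □

In this embedding $w^i=\alpha_i$, so the two algorithms even store the same vectors.

If standard pseudo-Euclidean coordinates are wanted, complete squares to write

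$$\langle a,a\rangle=f_1(a)^2+\dots+f_p(a)^2-f_{p+1}(a)^2-\dots-f_{p+q}(a)^2$$

with linear forms $f_r$. The points $(f_1(x^j),\dots,f_{p+q}(x^j))$ then embed $D$ in $\mathbb R^{p+q}$ with the standard form of signature $(p,q)$. Theorem 2 holds in every embedding, so it covers this one as well as the spectral embedding of [6].

## 4 Discussion

The equivalence of relational and batch NG follows from one average of the law of cosines and an induction over the epochs. The table summarizes the savings.

| Result | Earlier arguments | Present argument |
|---|---|---|
| Equivalence | Three double sums with cancellation [6]; or the parallel axis identity and a second average [11]; or the zero-sum identity and a second expansion [15, 16] | One double sum, no intermediate identity, no cancellation |
| Dual cost and optimal prototypes | A separate expansion, directional derivatives, and a Hessian [6]; the König–Huygens identity in the Euclidean case [13] | The substitution $y=w^i$ in (1) |
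| Embedding | A matrix derived from $D$ [4], followed in [6] by an eigendecomposition | The form $-D/2$ on unit vectors |

The best earlier derivations of the distance formula take only a few lines. The gain over them is one intermediate identity and one expansion, and so elementary a calculation may well have appeared in another context. The larger gain concerns the theory as a whole: the equivalence, the duality, and the extension to new data all come from the same equation, with a data point, a prototype, or a new point inserted for $y$.

The argument does not give convergence for indefinite forms, which can fail [6, Theorem 11]. Theorem 4 shows that the NG cost function is not even bounded below in that case.

## References

[1] F. Bavaud (2011), On the Schoenberg transformations in data analysis: theory and illustrations, *Journal of Classification* 28:297–314. arXiv:1004.0089.

[2] M. Cottrell, B. Hammer, A. Hasenfuss, and T. Villmann (2006), Batch and median neural gas, *Neural Networks* 19:762–771.

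[3] G. Darboux (1879), Note relative à deux théorèmes de Lagrange sur le centre de gravité, *Bulletin de la Société Mathématique de France* 7:7–12.

[4] C. Deng, J. Gao, K. Lu, F. Luo, H. Sun, and C. Xin (2024), Neuc-MDS: non-Euclidean multidimensional scaling through bilinear forms, arXiv:2411.10889.

[5] L. Goldfarb (1984), A unified approach to pattern recognition, *Pattern Recognition* 17(5):575–582.

[6] B. Hammer and A. Hasenfuss (2010), *Topographic Mapping of Large Dissimilarity Data Sets*, Technical Report IfI-10-01, Clausthal University of Technology.

[7] R. J. Hathaway and J. C. Bezdek (1994), NERF c-means: non-Euclidean relational fuzzy clustering, *Pattern Recognition* 27(3):429–437.

[8] R. J. Hathaway, J. W. Davenport, and J. C. Bezdek (1989), Relational duals of the c-means clustering algorithms, *Pattern Recognition* 22:205–212.

[9] T. Kohonen (1995), *Self-Organizing Maps*, Springer.

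[10] T. Kohonen and P. Somervuo (2002), How to make large self-organizing maps for nonvectorial data, *Neural Networks* 15:945–952.

[11] E. S. G. Leandro (2025), Moments, equilibrium equations and mutual distances, arXiv:2507.13865.

[12] T. Martinetz, S. G. Berkovich, and K. J. Schulten (1993), 'Neural-gas' network for vector quantization and its application to time-series prediction, *IEEE Transactions on Neural Networks* 4:558–569.

[13] F. Rossi (2014), How many dissimilarity/kernel self organizing map variants do we need?, arXiv:1407.0611.

[14] I. J. Schoenberg (1935), Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert", *Annals of Mathematics* 36:724–732.

[15] B. Szalkai (2013), Generalizing k-means for an arbitrary distance matrix, arXiv:1303.6001.

[16] B. Szalkai (2013), An implementation of the relational k-means algorithm, arXiv:1304.6899.
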